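# SHARP BOUNDS ON THE NUMBER OF SHIFTS IN THE PRECONDITIONING BLOCK LANCZOS ALGORITHM WITH A FIXED PRECONDITIONER AND EXACT INNER SOLVES

Claude

*Autonomous unpublished manuscript*

**Abstract**

The preconditioning block Lanczos algorithm of Dai and Lancaster targets one eigenvalue per run. Each outer step solves an eigenvalue problem for a shifted and preconditioned matrix. We ask how many shifts are needed for the $p$ smallest eigenpairs when these inner problems are solved exactly, all blocks (of size $m\ge p$) are kept, and the preconditioner is fixed with condition number $\kappa$. Any $N$ distinct shifts in $(\lambda_p,\lambda_{m+1}]$ give a subspace within distance $((\kappa-1)/(\kappa+1))^N$ of each of the $p$ unit eigenvectors. This bound is independent of $p$, of the order of the matrix and of the eigenvalue gaps. Suitably clustered shifts give $2\rho^N$, where $\rho=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. An example shows that for $N<p$ no choice of real shifts can guarantee less than $2\rho^N/(1+\rho^{2N})$. Corresponding bounds are proved for the Ritz values.

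*Key words:* eigenvalue, block Lanczos method, preconditioning, Rayleigh-Ritz procedure, lower bound

## 1. Introduction

Let $A\in\mathbf R^{n\times n}$ be symmetric and let $M=LL^T$ be a positive definite preconditioner. The Lanczos process can be run on $W=L^{-1}(A-\mu I)L^{-T}$ without factoring $A$. In general, however, an eigenvector of $W$ yields an eigenvector of $A$ only when the shift $\mu$ is an eigenvalue of $A$. An outer loop is therefore needed to adjust the shift. This idea is due to Scott [10], and was developed by Knyazev (see [6]) and by Morgan and Scott [8]. These methods, and the related method of Golub and Ye [3], find one eigenpair at a time; see the discussion in [13].

Dai and Lancaster [2] gave a block version, the preconditioning block Lanczos (PBL) algorithm. Each outer step computes the $m$ lowest eigenvectors of $W$ and takes the $j$-th Ritz value of $A$ as the next shift. They showed that the shifts converge quadratically to the $j$-th eigenvalue. The other Ritz values need not converge to eigenvalues (see Example 4.1 below). For the $p$ smallest eigenpairs, Remark 4.3 of [2] proposes $p$ runs, and hence at least $p$ inner problems. We determine how far this number can be reduced if the blocks are kept.

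Adding up eigenspaces computed at several parameter values is a known technique. Sirković and Kressner [11] use it for parameter-dependent Hermitian matrices, and Manucci, Mengi and Guglielmi [7] prove uniform convergence of a greedy version. Recent error estimates are given by Stamm and Zeng [12] and by Hrobat and Nakatsukasa [5]. The exponential rates known to us rest on the analytic dependence of an eigenvector, or of an isolated cluster, on the parameter. They involve a spectral gap or a region of analyticity. For $W$ neither is under control, since $p$ is arbitrary and any number of eigenvalues may nearly cross as $\mu$ varies.

We show that the condition number $\kappa$ of the preconditioner alone controls the error. Put
$$\rho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.$$
Suppose that $M$ is fixed, the inner problems are solved exactly, $\lambda_p<\lambda_{p+1}$, and $N<p\le m$. For the best choice of $N$ shifts, the worst-case squared distance of the $p$ lowest unit eigenvectors from the accumulated subspace lies between
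$$\frac{4\rho^{2N}}{1+2\rho^{2N}+\rho^{4N}}\qquad\text{and}\qquad\frac{4\rho^{2N}}{1+2\rho^{2N}}. \tag{1}$$
Thus one shift does for all $p$ eigenvectors what one conjugate gradient step does for a linear system. The upper bound uses tightly clustered shifts. For arbitrary distinct shifts in $(\lambda_p,\lambda_{m+1}]$, including those of a single PBL run, we obtain the steepest descent factor instead.

The upper bounds use the classical argument of the Schwarz lemma. For clustered shifts we also use a product of Cayley transforms, as in the Peaceman-Rachford iteration [9], and a resolvent of a form familiar from Pick functions of two variables [1]. The lower bound uses Greenbaum's worst-case vector for the conjugate gradient method [4] as a building block.

Section 2 states the algorithm. Section 3 proves the upper bounds. Section 4 proves the lower bound and gives two examples.

## 2. The PBL Algorithm with Accumulated Blocks

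Let $A$ have eigenvalues $\lambda_1\le\cdots\le\lambda_n$ and orthonormal eigenvectors $x_1,\dots,x_n$. Norms and angles are Euclidean unless stated otherwise.

**Accumulating PBL Algorithm.** Choose a block size $m<n$ and let $\Sigma=\{0\}$.

For $k=1,\dots,N$, do 1) to 3).

1) Choose a real shift $\mu_k$ and a positive definite matrix $M_k=L_kL_k^T$.

2) Compute a matrix $Y^{(k)}$ of orthonormal eigenvectors for the $m$ smallest eigenvalues of $W_k=L_k^{-1}(A-\mu_kI)L_k^{-T}$.

3) Enlarge $\Sigma$ by the span of the columns of $X^{(k)}=L_k^{-T}Y^{(k)}$.

Finally, compute the Ritz values $\hat\lambda_1\le\hat\lambda_2\le\cdots$ of $A$ on $\Sigma$.

**Remark 2.1.** As in the convergence proofs of [2], Step 2) is taken to be exact. Ties may be broken in any way. We count inner problems, not matrix-vector products. Up to $Nm$ vectors are stored.

**Remark 2.2.** The columns of $X^{(k)}$ are eigenvectors of
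$$(A-\mu_kI)y=\theta M_ky. \tag{2}$$
Let $S_k$ be the span of the eigenvectors of (2) with $\theta<0$. Then $A-\mu_kI$ is negative definite on $S_k$. By the law of inertia, $\dim S_k$ is the number of eigenvalues of $A$ below $\mu_k$. Hence, if $\mu_k\le\lambda_{m+1}$, then $S_k\subset\Sigma$ and
$$\lambda_i\le\hat\lambda_i<\mu_k\qquad\text{whenever }\lambda_i<\mu_k. \tag{3}$$

**Remark 2.3.** In the PBL algorithm for $\lambda_j$, the next shift is the $j$-th Ritz value on the latest block alone. These shifts decrease strictly as long as they exceed $\lambda_j$. Since $\Sigma$ does not depend on the order of the steps, we may renumber the shifts in increasing order.

## 3. Convergence of the Accumulating Algorithm

We work with real vectors $z\perp\Sigma$ and write $\alpha_l=x_l^Tz$. The distance of $x_i$ from $\Sigma$ is
$$\sin\angle(x_i,\Sigma)=\max\{|\alpha_i|:\ z\perp\Sigma,\ \|z\|\le1\}. \tag{4}$$
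We shall also use the elementary integral
$$\frac1\pi\int_{-\infty}^{\infty}\frac{\omega^2\,d\omega}{(\omega^2+a^2)(\omega^2+b^2)}=\frac1{a+b},\qquad a\ge0,\ b>0. \tag{5}$$
Three lemmas are needed.

**Lemma 1.** *If $z\perp S_k$, then the rational function $h\mapsto(A-\mu_kI+hM_k)^{-1}z$ has no pole in $\operatorname{Re}h>0$.*

*Proof.* Let $(\theta_l,y_l)$ be $M_k$-orthonormal eigenpairs of (2). The function equals $\sum_l(y_l^Tz)\,y_l/(\theta_l+h)$, and the terms with $\theta_l<0$ vanish. $\square$

**Lemma 2.** *If $K$ is a complex square matrix with $\|K\|\le1$, and $-1<\eta<1$, then $\|(\eta I+K)(I+\eta K)^{-1}\|\le1$.*

*Proof.* For every $v$,
$$\|(I+\eta K)v\|^2-\|(\eta I+K)v\|^2=(1-\eta^2)(\|v\|^2-\|Kv\|^2)\ge0.\qquad\square$$

**Lemma 3.** *Let $\Sigma$ be any subspace and let $t>\lambda_i$. Let $D_1,\dots,D_n$ be positive numbers with $D_l\ge\lambda_l-t$, and let*
$$w_l>\frac1{t-\lambda_l}+\frac1{D_l},\qquad l=1,\dots,i. \tag{6}$$
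*If $\sum_{l\le i}w_l\alpha_l^2\le\sum_{l=1}^n\alpha_l^2/D_l$ for every $z\perp\Sigma$, then the $i$-th Ritz value of $A$ on $\Sigma$ is less than $t$.*

*Proof.* Put
$$\Delta=\sum_{l\le i}(\lambda_l-t)x_lx_l^T+\sum_{l>i}D_lx_lx_l^T.$$
This matrix is nonsingular, has $i$ negative eigenvalues, and satisfies $A-tI\le\Delta$. For $z\perp\Sigma$,
$$z^T\Delta^{-1}z=\sum_{l>i}\frac{\alpha_l^2}{D_l}-\sum_{l\le i}\frac{\alpha_l^2}{t-\lambda_l}\ \ge\ \sum_{l\le i}\Big(w_l-\frac1{D_l}-\frac1{t-\lambda_l}\Big)\alpha_l^2 .$$
If $z\ne0$, this is positive. Indeed, the last sum is positive unless $\alpha_1=\cdots=\alpha_i=0$, and in that case the middle expression is positive.

Hence $\Delta$ is positive definite on $Z=\Delta^{-1}\Sigma^\perp$. Since $Z$ is $\Delta$-orthogonal to $\Sigma$, we have $Z\cap\Sigma=\{0\}$, and so $\mathbf R^n=\Sigma\oplus Z$. By the law of inertia, $\Delta$ is negative definite on an $i$-dimensional subspace of $\Sigma$. The same then holds for $A-tI$. $\square$

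The first theorem allows arbitrary distinct shifts. It covers a fixed preconditioner, and also the choice $M_k=M-\mu_kI$ used in Examples 4.1 and 4.2 of [2].

**Theorem 1.** *Let $\mu_1<\cdots<\mu_N\le\lambda_{m+1}$. Let $M_k=M-\sigma_kI$ be positive definite, where $\sigma_1\le\cdots\le\sigma_N$. Let $\kappa_k$ be the condition number of $M_k$ and put $\eta_k=(\kappa_k-1)/(\kappa_k+1)$. Then, for every $i$ with $\lambda_i<\mu_1$,*
$$\sin\angle(x_i,\Sigma)\le\eta_1\eta_2\cdots\eta_N, \tag{7}$$
$$0\le\hat\lambda_i-\lambda_i\le\tfrac12(\kappa_N+1)^2\,(\eta_1\eta_2\cdots\eta_N)^2\,(\mu_N-\lambda_i). \tag{8}$$

*Proof.* If $M$ is a multiple of $I$, then $S_1$ contains every $x_l$ with $\lambda_l<\mu_1$, and both errors vanish. Otherwise write $M=cI+rV$, where $r>0$ and $V$ is symmetric with extreme eigenvalues $\pm1$. Then
$$M_k=(c-\sigma_k)(I+\eta_kV),\qquad \eta_k=\frac r{c-\sigma_k},$$
so that $0<\eta_1\le\cdots\le\eta_N<1$.

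Fix $z\perp\Sigma$. For a complex variable $\xi$ put
$$K=V(A-\xi I)^{-1},\qquad K_k=(\mu_k-\xi)K,\qquad t_k=\eta_k(\mu_k-\xi),$$
and let $\Pi_k$ be the half-plane $\operatorname{Re}\xi<\mu_k$. By Lemma 1,
$$u_k(\xi)=(A-\xi I+t_kV)^{-1}z=\big[A-\mu_kI+(\mu_k-\xi)(I+\eta_kV)\big]^{-1}z$$
has no pole in $\Pi_k$. Moreover,
$$(I+t_kK)^{-1}z=(A-\xi I)u_k(\xi). \tag{9}$$

Let $a$ be either $\eta_N$ or $0$. Define rational vector functions of $\xi$ by
$$F_N=(aI+K_N)(I+\eta_NK_N)^{-1}z,\qquad F_k=(\eta_kI+K_k)(I+\eta_kK_k)^{-1}F_{k+1}\quad(k<N).$$
Then $F_k=f_k(K)z$, where
$$f_k(w)=\frac{a+(\mu_N-\xi)w}{1+t_Nw}\prod_{l=k}^{N-1}\frac{\eta_l+(\mu_l-\xi)w}{1+t_lw}.$$
For $\xi\in\Pi_k$ we have $0<\operatorname{Re}t_k<\cdots<\operatorname{Re}t_N$, so $t_k,\dots,t_N$ are distinct and nonzero. Hence
$$f_k(w)=\frac1{\eta_k\cdots\eta_N}+\sum_{l=k}^N\frac{c_{kl}(\xi)}{1+t_lw},$$
where the $c_{kl}$ are rational and have no pole in $\Pi_k$. By (9),
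$$F_k(\xi)=\frac z{\eta_k\cdots\eta_N}+(A-\xi I)\sum_{l=k}^Nc_{kl}(\xi)u_l(\xi).$$
It follows that $F_k$ has no pole in $\Pi_k$, and that
$$x_l^TF_1(\lambda_l)=\frac{\alpha_l}{\eta_1\cdots\eta_N}\qquad\text{if }\lambda_l<\mu_1. \tag{10}$$

Now let $\xi=\mu_k+\mathrm i\omega$ with $\omega$ real and nonzero. Then $\|(A-\xi I)^{-1}\|\le1/|\omega|$, so $\|K_k\|\le1$. Thus $F_N$ is bounded on $\partial\Pi_N$, and Lemma 2 gives
$$\|F_k\|\le\|F_{k+1}\|\qquad\text{on }\partial\Pi_k,\quad k<N. \tag{11}$$
A rational function that is bounded on a line has no pole on that line or at infinity. By downward induction, each $F_k$ is therefore bounded and continuous on $\overline\Pi_k$.

Take $a=\eta_N$. By Lemma 2, $\|F_N\|\le\|z\|$ on $\partial\Pi_N$. Applying the maximum principle and (11) alternately, we get $\|F_1\|\le\|z\|$ in $\Pi_1$. With (10) and (4), this proves (7).

To prove (8), take $a=0$. For real $s<\mu_k$ define the Poisson integral
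$$\mathcal P_{k,s}(g)=\frac1\pi\int_{-\infty}^\infty g(\mu_k+\mathrm i\omega)\,\frac{(\mu_k-s)\,d\omega}{\omega^2+(\mu_k-s)^2}.$$
The function $\|F_{k+1}\|^2$ is bounded and subharmonic in $\Pi_{k+1}$. It is therefore majorized by the bounded harmonic function $U$ with the same boundary values. By (11),
$$\mathcal P_{k,s}(\|F_k\|^2)\le\mathcal P_{k,s}(U)=U(s)=\mathcal P_{k+1,s}(\|F_{k+1}\|^2).$$
On $\partial\Pi_N$ we have
$$\|F_N\|\le\frac{\|K_Nz\|}{1-\eta_N}\le\frac{|\omega|\,\|(A-\xi I)^{-1}z\|}{1-\eta_N}.$$
Taking $s=\lambda_i$ and using (5), we obtain
$$\mathcal P_{1,\lambda_i}(\|F_1\|^2)\le\frac{\mu_N-\lambda_i}{(1-\eta_N)^2}\sum_{l=1}^n\frac{\alpha_l^2}{D_l},\qquad D_l=\mu_N-\lambda_i+|\lambda_l-\mu_N|. \tag{12}$$

For $l\le i$ put $d_l=\mu_1-\lambda_l$, so that $d_l\ge d_i>0$. Comparing the Poisson kernels gives
$$|x_l^TF_1(\lambda_l)|^2\le\mathcal P_{1,\lambda_l}(|x_l^TF_1|^2)\le\frac{d_l}{d_i}\,\mathcal P_{1,\lambda_i}(|x_l^TF_1|^2).$$
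Multiply by $d_i/d_l$, sum over $l\le i$, and use (10) and (12). The result is
$$\sum_{l\le i}\frac{d_i}{\gamma d_l}\,\alpha_l^2\le\sum_{l=1}^n\frac{\alpha_l^2}{D_l},\qquad\gamma=\frac{(\eta_1\cdots\eta_N)^2(\mu_N-\lambda_i)}{(1-\eta_N)^2}.$$

The right side of (8) equals $2\gamma$. If $2\gamma\ge d_i$, then (8) follows from (3). Otherwise let $2\gamma<\epsilon<d_i$ and $t=\lambda_i+\epsilon$. For every $l$ we have $D_l\ge\lambda_l-\lambda_i\ge\lambda_l-t$. For $l\le i$,
$$D_l\ge t-\lambda_l=\epsilon+d_l-d_i\ge\epsilon\,d_l/d_i .$$
Hence (6) holds with $w_l=d_i/(\gamma d_l)$, and Lemma 3 gives $\hat\lambda_i<\lambda_i+\epsilon$. Letting $\epsilon$ decrease to $2\gamma$ proves (8). $\square$

In particular, consider one PBL run for $\lambda_p$, with $M_k=M$ or $M_k=M-\mu_kI$. Once it has used $N$ shifts in $(\lambda_p,\lambda_{m+1}]$, the sum of the corresponding blocks satisfies (7) and (8) for all $i\le p$.

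For clustered shifts, $\kappa$ can be replaced by $\sqrt\kappa$.

**Theorem 2.** *Let $M_k=M$ have condition number at most $\kappa$, where $\kappa>1$. Let $\lambda_i<\mu<\lambda_{m+1}$, where $\mu$ is not an eigenvalue of $A$. As $N$ distinct shifts $\mu_1,\dots,\mu_N$ tend to $\mu$,*
$$\limsup\,\sin^2\angle(x_i,\Sigma)\le B_N,\qquad\limsup\frac{\hat\lambda_i-\lambda_i}{\mu-\lambda_i}\le B_N,\qquad B_N=\frac{4\rho^{2N}}{1+2\rho^{2N}}. \tag{13}$$

*Proof.* Every sequence of such $N$-tuples has a subsequence along which $\Sigma$ has constant dimension and converges to a subspace $\Sigma_\infty$. Angles and Ritz values are continuous, so it suffices to prove the bounds for $\Sigma_\infty$. Fix $z\perp\Sigma_\infty$. Along the subsequence, $z$ is a limit of vectors $z'\perp\Sigma$.

Put $R(s,h)=(A-sI+hM)^{-1}$. For $r\le N$, the divided difference of $R(s,h)z'$ in $s$ at $\mu_1,\dots,\mu_r$ is $R(\mu_1,h)\cdots R(\mu_r,h)z'$. By Lemma 1 it has no pole in $\operatorname{Re}h>0$. It converges to $R(\mu,h)^rz$ uniformly on every circle in this half-plane on which $A-\mu I+hM$ is nonsingular. By the maximum principle, the limit has no pole inside such a circle. Since $\partial_s^aR=a!\,R^{a+1}$, we conclude that
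$$\partial_s^a\partial_h^bR(\mu,h)z\ \text{ has no pole in }\operatorname{Re}h>0,\qquad 0\le a\le N-1,\quad b\ge0. \tag{14}$$

Scaling $M$ does not change $\Sigma$, so we may assume that its spectrum lies in $[\kappa^{-1/2},\kappa^{1/2}]$. Then $M=\kappa^{1/2}P+\kappa^{-1/2}Q$ with the positive semidefinite matrices
$$P=\frac{M-\kappa^{-1/2}I}{\kappa^{1/2}-\kappa^{-1/2}},\qquad Q=I-P.$$
Put
$$E=\begin{pmatrix}P^{1/2}\\Q^{1/2}\end{pmatrix},\qquad J=\begin{pmatrix}I&0\\0&-I\end{pmatrix},$$
so that $E^TE=I$. For $|\beta|<1$ let
$$M(\beta)=E^T(I+\beta J)(I-\beta J)^{-1}E=\frac{1+\beta}{1-\beta}P+\frac{1-\beta}{1+\beta}Q.$$
Since $(1+\rho)/(1-\rho)=\sqrt\kappa$, we can write $M(\beta)=\varphi(\beta)M-\psi(\beta)I$, where $\varphi$ and $\psi$ are analytic scalar functions with $\varphi(\rho)=1$ and $\psi(\rho)=0$.

Let $H=A-\mu I$. For a complex variable $\tau$ define
$$u=(H+\tau M(\beta))^{-1}z=R\big(\mu+\tau\psi(\beta),\,\tau\varphi(\beta)\big)z,\qquad v=(I-\beta J)^{-1}Eu.$$
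By (14) and the chain rule, for $r\le N-1$ the derivative $\partial_\beta^rv$ at $\beta=\rho$ is a rational function of $\tau$ with no pole in $\operatorname{Re}\tau>0$.

We now compute these derivatives in another way. Put
$$q=E(H+\tau I)^{-1}z,\qquad C=I-2\tau E(H+\tau I)^{-1}E^T,\qquad U=CJ.$$
We have $M(\beta)u=E^T(I+\beta J)v=u+2\beta E^TJv$, and so
$$(H+\tau I)u=z-2\tau\beta E^TJv.$$
Multiplying by $E(H+\tau I)^{-1}$ gives $(I-\beta J)v=q+\beta(C-I)Jv$, that is, $(I-\beta U)v=q$. Therefore
$$\partial_\beta^rv\big|_{\beta=\rho}=r!\,U^r(I-\rho U)^{-r-1}q.$$
The scalar function $\big((w-\rho)/(1-\rho w)\big)^N-(-\rho)^{-N}$ is a linear combination of the functions $w^r(1-\rho w)^{-r-1}$, $0\le r\le N-1$. Hence, with
$$G(\tau)=\big[(U-\rho I)(I-\rho U)^{-1}\big]^Nq,$$
the difference $G-(-\rho)^{-N}q$ has no pole in $\operatorname{Re}\tau>0$.

For imaginary $\tau$ the matrix
$$C=(I-EE^T)+E(H-\tau I)(H+\tau I)^{-1}E^T$$
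is unitary, and so is $U$. By Lemma 2, $\|G\|\le\|q\|$ on the imaginary axis.

Put $d_l=\mu-\lambda_l\neq0$. Then $q=\sum_l\alpha_lEx_l/(\tau-d_l)$, and the vectors $Ex_l$ are orthonormal. For $d>0$ let $g(\tau)=\tau G(\tau)/(\tau+d)$. This function vanishes at infinity and has no pole on the imaginary axis. The sum of its principal parts in the right half-plane is
$$g_+(\tau)=(-\rho)^{-N}\sum_{d_l>0}\frac{d_l}{d+d_l}\,\frac{\alpha_lEx_l}{\tau-d_l}.$$
All poles of $g-g_+$ lie in the left half-plane. By Cauchy's theorem, $g_+$ and $g-g_+$ are orthogonal in $L^2$ of the imaginary axis. Thus the $L^2$ norm of $g_+$ is at most that of $g$. Using $\|G\|\le\|q\|$ and (5), we get
$$\rho^{-2N}\sum_{d_l>0}\frac{d_l}{(d+d_l)^2}\,\alpha_l^2\le\sum_{l=1}^n\frac{\alpha_l^2}{d+|d_l|}\qquad\text{for all }d>0. \tag{15}$$

Take $d=d_i$ and $\|z\|\le1$. Then (15) gives
$$\tfrac14\rho^{-2N}\alpha_i^2\le\tfrac12\alpha_i^2+(1-\alpha_i^2),$$
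that is, $\alpha_i^2\le B_N$. This proves the first bound.

If $B_N\ge1$, the second bound follows from (3). Otherwise choose $t$ with $B_Nd_i<t-\lambda_i<d_i$, and put
$$d=\mu-t,\qquad D_l=d+|d_l|,\qquad w_l=\frac{\rho^{-2N}d_l}{(d+d_l)^2}\quad(l\le i).$$
Then $D_l\ge d-d_l=\lambda_l-t$. Condition (6) becomes
$$\frac{d_l-d}{d_l+d}>2\rho^{2N},\qquad l\le i.$$
It holds because $d<(1-B_N)d_l$ and $B_N/(2-B_N)=2\rho^{2N}$. By (15) and Lemma 3, the $i$-th Ritz value on $\Sigma_\infty$ is less than $t$. Letting $t$ decrease to $\lambda_i+B_Nd_i$ completes the proof. $\square$

**Remark 3.1.** For a fixed preconditioner, $\kappa$ may also be measured relative to $A$. Let $\sigma<\lambda_1$ and $A_\sigma=A-\sigma I$. For $\mu>\sigma$ put
$$\tilde A=-A_\sigma^{-1},\qquad\tilde M=A_\sigma^{-1/2}MA_\sigma^{-1/2},\qquad\tilde\mu=-\frac1{\mu-\sigma}.$$
Then $\tilde A-\tilde\mu I=(\mu-\sigma)^{-1}A_\sigma^{-1/2}(A-\mu I)A_\sigma^{-1/2}$, so the algorithm applied to these data produces $A_\sigma^{1/2}\Sigma$. Hence the angle bounds in (7) and (13) also hold in the $A_\sigma$-inner product, with $\kappa$ the ratio of the extreme eigenvalues of $M^{-1}A_\sigma$. For a discretized elliptic operator with a spectrally equivalent preconditioner, these bounds are independent of the mesh as well as of $p$.

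**Remark 3.2.** Theorem 2 does not say how close the shifts must be, and close shifts give nearly dependent blocks. It describes what exact inner solves can achieve. Theorem 1 needs no clustering.

## 4. Lower Bound and Examples

Let $T_N$ be the Chebyshev polynomial of degree $N$, so that
$$T_N\Big(\frac{\kappa+1}{\kappa-1}\Big)^{-1}=\frac{2\rho^N}{1+\rho^{2N}}.$$
In the next theorem one pair $A,M$ defeats all choices of shifts, even those made with full knowledge of $A$ and $M$.

**Theorem 3.** *Let $\kappa>1$, $1\le N<p\le m$, and $0<s<2\rho^N/(1+\rho^{2N})$. There are a symmetric matrix $A$ of order $p(N+1)+2m$ with $\lambda_1<\cdots<\lambda_{p+1}$, and a positive definite diagonal matrix $M$ of condition number $\kappa$, with the following property. For $M_k=M$ and any real shifts $\mu_1,\dots,\mu_N$, there is an index $i\le p$ such that*
$$\sin\angle(x_i,\Sigma)\ge s,\qquad\hat\lambda_i-\lambda_i\ge s^2(\lambda_{p+1}-\lambda_i). \tag{16}$$

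*Proof.* We take $p$ copies of one small problem at widely different scales. With fewer than $p$ shifts, one copy receives no shift at its own scale.

By continuity, choose $1<\kappa'<\kappa$ and $\delta>0$ such that $\kappa''=(\kappa'+\delta)/(1+\delta)$ satisfies
$$\Lambda:=T_N\Big(\frac{\kappa''+1}{\kappa''-1}\Big)\le\frac1s .$$
Let $t_0<\cdots<t_N$ be the extremal points of the Chebyshev polynomial of degree $N$ for the interval $[1/(\kappa'+\delta),\,1/(1+\delta)]$. Let $\ell_0,\dots,\ell_N$ be their Lagrange polynomials. The numbers $\ell_l(0)$ alternate in sign, so interpolation of that Chebyshev polynomial gives $\sum_l|\ell_l(0)|=\Lambda$.

Define a unit vector $e\in\mathbf R^{N+1}$ and a matrix $M_0$ by
$$e_l=\big(|\ell_l(0)|/\Lambda\big)^{1/2},\qquad M_0=\operatorname{diag}(1/t_l-\delta).$$
The spectrum of $M_0$ lies in $[1,\kappa']$. If $q$ is a polynomial of degree at most $N$ with $q(0)=1$, the Cauchy-Schwarz inequality gives
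$$1=\sum_l\ell_l(0)q(t_l)\le\Lambda\,\big\|q\big((M_0+\delta I)^{-1}\big)e\big\|. \tag{17}$$

Let $\gamma_1,\dots,\gamma_N\in(-1,\delta]$, and let $\mathcal U$ be the span of the vectors $(M_0+\gamma_kI)^{-1}e$. We claim that
$$\sin\angle(e,\mathcal U)\ge s. \tag{18}$$
For $y\in\mathcal U$ we have $e-y=f(M_0)\prod_k(M_0+\gamma_kI)^{-1}e$, where $f$ is a monic polynomial of degree $N$. Since $0<\omega+\gamma_k\le\omega+\delta$ for $\omega\ge1$,
$$\|e-y\|\ge\|f(M_0)(M_0+\delta I)^{-N}e\|.$$
Now $f(\omega)(\omega+\delta)^{-N}=q(1/(\omega+\delta))$ with $\deg q\le N$ and $q(0)=1$. So (18) follows from (17).

Choose $\Gamma>1$ so large that
$$1-\Gamma^{-1}\ge\kappa'/\kappa,\qquad\kappa'/(\Gamma-1)\le\delta,\qquad\Gamma^{-3}\le1-s^2. \tag{19}$$
Put $a_i=\Gamma^{-3i}$ and
$$A=\operatorname{diag}\big(-a_1ee^T,\dots,-a_pee^T,\ -a_{p+1}I_m,\ -a_{p+1}I_m\big),$$
$$M=\operatorname{diag}\big(M_0,\dots,M_0,\ I_m,\ \kappa I_m\big).$$
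Then $\lambda_i=-a_i$ for $i\le p+1$. For $i\le p$, the vector $x_i$ equals $\pm e$ in the $i$-th block and is zero elsewhere.

Consider any real shift $\mu$ and put $\theta^*=\min(-\mu,-\mu/\kappa)$. The last two diagonal blocks give (2) the eigenvalues $-(\mu+a_{p+1})$ and $-(\mu+a_{p+1})/\kappa$, each $m$ times. At least one of these is less than $\theta^*$. So all eigenvectors selected in Step 2) have $\theta<\theta^*$.

Let $y\neq0$ be the $i$-th block of such an eigenvector, where $i\le p$. Then
$$(-\mu I-\theta M_0)y=a_i(e^Ty)e.$$
Since $\theta<\theta^*$,
$$-\mu-\theta\omega>0\qquad\text{for all }\omega\in[1,\kappa]. \tag{20}$$
Hence $y$ is a multiple of $(-\mu I-\theta M_0)^{-1}e$, and
$$a_i\,e^T(-\mu I-\theta M_0)^{-1}e=1.$$
The left side increases strictly with $\theta$ on $(-\infty,\theta^*)$. Thus $\theta$, and the direction of $y$, are determined by $\mu$ and $i$. By the intermediate value theorem, the same equation gives
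$$\theta=-(\mu+a_i)/\omega\qquad\text{for some }\omega\in[1,\kappa']. \tag{21}$$
We apply this in two ranges of $\mu$.

If $\mu<-\Gamma a_i$, then (21) and (19) give $\theta>|\mu|(1-\Gamma^{-1})/\kappa'\ge|\mu|/\kappa=\theta^*$, a contradiction. Such a shift contributes nothing to the $i$-th block.

If $\mu>-a_i/\Gamma$, then $\theta<0$, and $y$ is a multiple of $(M_0+\gamma I)^{-1}e$ with
$$\gamma=\frac\mu\theta=\frac{-\mu\omega}{\mu+a_i}\le\frac{\kappa'}{\Gamma-1}\le\delta .$$
Also $\gamma>-1$, by (20) with $\omega=1$.

The $p$ intervals $[-\Gamma a_i,-a_i/\Gamma]$ are disjoint. Since $N<p$, one of them contains none of $\mu_1,\dots,\mu_N$; fix its index $i$. By the two cases above, there is a space $\mathcal U$ as in (18) that contains the $i$-th block of every vector of $\Sigma$. Let $\Sigma'\supset\Sigma$ consist of all vectors whose $i$-th block lies in $\mathcal U$. Then
$$\sin\angle(x_i,\Sigma)\ge\sin\angle(x_i,\Sigma')=\sin\angle(e,\mathcal U)\ge s.$$

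The Ritz values of $A$ on $\Sigma'$ are the eigenvalues of the other diagonal blocks, the number $-a_i\cos^2\angle(e,\mathcal U)$, and zeros. By (18) and (19), only $i-1$ of them are less than $-(1-s^2)a_i$. Since $\Sigma\subset\Sigma'$, it follows that $\hat\lambda_i\ge-(1-s^2)a_i$. Thus $\hat\lambda_i-\lambda_i\ge s^2a_i\ge s^2(\lambda_{p+1}-\lambda_i)$. $\square$

Theorem 3, together with Theorem 2 for $\mu\in(\lambda_p,\lambda_{p+1})$, proves (1). The two bounds differ by a factor less than $1+\rho^{4N}$. The same two bounds hold for the worst-case relative error $(\hat\lambda_i-\lambda_i)/(\lambda_{p+1}-\lambda_i)$.

We can now count the shifts. Fix $p\le m$, $\kappa>1$ and $0<\varepsilon<1$. Let $N^*$ be the least $N$ with the following property: for every $A$ with $\lambda_p<\lambda_{p+1}$ and every fixed $M$ of condition number at most $\kappa$, some $N$ shifts give $\sin\angle(x_i,\Sigma)\le\varepsilon$ for all $i\le p$.

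**Corollary.**
$$\min\Big\{p,\ \Big\lceil\frac{\operatorname{arccosh}(1/\varepsilon)}{\ln(1/\rho)}\Big\rceil\Big\}\le N^*\le\min\Big\{p,\ \Big\lceil\frac{\ln(2/\varepsilon)}{\ln(1/\rho)}\Big\rceil\Big\}. \tag{22}$$

*Proof.* If $N<p$ and $\cosh(N\ln(1/\rho))<1/\varepsilon$, then Theorem 3 applies with some $s>\varepsilon$. This gives the lower bound.

If $2\rho^N\le\varepsilon$, then $B_N<\varepsilon^2$. By Theorem 2, any $N$ distinct shifts close enough to a fixed point of $(\lambda_p,\lambda_{p+1})$ suffice.

Finally, take $\mu_k=\lambda_k$ for $k=1,\dots,p$. Then $x_k$ solves (2) with $\theta=0$, and (2) has at most $p\le m$ nonpositive eigenvalues. Hence $x_k\in\Sigma$, so $N^*\le p$. $\square$

The two numerators in (22) differ by $\ln\big(2/(1+\sqrt{1-\varepsilon^2})\big)\le\varepsilon^2$.

**Example 4.1.** Let $m=2$ and
$$A=\operatorname{diag}(-1,1,0),\qquad M=\begin{pmatrix}2&2&0\\2&3&0\\0&0&1\end{pmatrix},\qquad y=\begin{pmatrix}2\\-1\\0\end{pmatrix}.$$
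Then $(A+M)y=0$. For the shift $\lambda_2=0$, the block spans the plane through $y$ and $(0,0,1)^T$. Its Ritz values are $-3/5$ and $0$. This plane is a fixed point of the PBL algorithm with $j=2$, although $\lambda_1=-1$. So the last block alone does not suffice.

Next take any shifts in $(0,1)$ and let $M_k=M+\mu_kI$. Since $(A-\mu_kI)y=-M_ky$, every block spans the same plane. Hence $\sin\angle(x_1,\Sigma)=1/\sqrt5$ for all $N$, although $M_k$ and $M_k^{-1}$ are uniformly bounded. Thus the ordering of the $\sigma_k$ in Theorem 1 cannot be dropped, and it cannot be replaced by the boundedness hypothesis of [2].

**Example 4.2.** Table 4.1 evaluates the bounds for a fixed preconditioner and $\varepsilon=10^{-8}$. In each row the two sides of (22) coincide.

**Table 4.1** Number of shifts for the $p$ lowest eigenvectors

| $\kappa$ | $N^*$ | Sufficient number of arbitrary distinct shifts in $(\lambda_p,\lambda_{m+1}]$, by (7) |
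|---|---|---|
| 2 | $\min\{p,11\}$ | 17 |
| 4 | $\min\{p,18\}$ | 37 |
| 10 | $\min\{p,30\}$ | 92 |
| 100 | $\min\{p,96\}$ | 922 |

## 5. Conclusions

With a fixed preconditioner and exact inner solves, the PBL algorithm does not need a separate run for each eigenvalue. The sum of the blocks from distinct shifts in $(\lambda_p,\lambda_{m+1}]$ approximates all $p$ lowest eigenpairs at a geometric rate that depends only on $\kappa$. With the best shifts the rate is that of the conjugate gradient method. For fewer than $p$ shifts, neither a larger block nor another choice of shifts improves this rate in the worst case.

We have not determined whether arbitrary distinct shifts always give a rate governed by $\sqrt\kappa$. Nor have we analyzed inexact inner solves or rounding errors.
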